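# PARETO H-EIGENVALUE INCLUSION INTERVALS OF PRESCRIBED ACCURACY FOR TENSOR EIGENVALUE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathcal A$ be a real tensor of fixed order $m\ge2$ whose off-diagonal part has Frobenius norm $\nu$. For every $\varepsilon\in(0,1]$, we construct a finite union of intervals that contains all Pareto H-eigenvalues of $\mathcal A$ and lies inside the inclusion set of Wang, Wang and Hou. Every point of the new set is an exact Pareto H-eigenvalue of a tensor within Frobenius distance $\varepsilon\nu$ of $\mathcal A$. For rational data, such a set can be computed in time $2^{O(1/\varepsilon^2)}$ times a polynomial in the input length. Under the gap exponential time hypothesis, this exponent is optimal up to a factor depending on $m$. In the row-sum norm, the corresponding task is NP-hard for some fixed accuracy. As an application, we obtain a sequence of tests that certifies every strictly copositive tensor.

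**Key words:** *tensor eigenvalue complementarity problems, Pareto H-eigenvalues, inclusion intervals, backward error, strict copositivity*

**Mathematics Subject Classification:** *15A18, 15A69, 90C33, 68Q17*

## 1 Introduction

Let $m,n\ge2$ and $N=\{1,\dots,n\}$. For a real tensor $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R^{[m,n]}$ and $x\in\mathbb R^n$, write
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1},$$
and $x^{[m-1]}=(x_i^{m-1})_{i\in N}$. A real number $\lambda$ is a *Pareto H-eigenvalue* of $\mathcal A$ if some $x\ne0$ satisfies
$$0\le x\perp\big(\lambda x^{[m-1]}-\mathcal Ax^{m-1}\big)\ge0. \tag{1.1}$$
The set of these numbers is denoted by $\sigma(\mathcal A)$. It is nonempty [12].

This notion is due to Ling *et al.* [12] and Song and Qi [20], and it extends the matrix problem of Seeger [18]. Fan *et al.* [7] compute all Pareto H-eigenvalues of a generic tensor by semidefinite relaxations. Since exact computation is NP-hard, several authors have studied inclusion sets. Xu and Huang [23] gave a Frobenius-norm interval and sets depending on a subset $S\subset N$. Wang *et al.* [22] obtained another $S$-type set and, as their main theorem, a parameter-free set $Q(\mathcal A)$. Related row-sum sets are known for matrices [10, 17] and for Pareto Z-eigenvalues [19].

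These theorems say that points outside a set are not eigenvalues, but they give no accuracy guarantee for the points inside. To measure accuracy, we use the analogue of the pseudospectrum [21]:
$$\sigma_\eta(\mathcal A)=\bigcup_{\|\mathcal E\|_F\le\eta}\sigma(\mathcal A+\mathcal E).$$
Let $\nu$ be the Frobenius norm of the off-diagonal part of $\mathcal A$. For each integer $k\ge1$, we construct a set with
$$\sigma(\mathcal A)\subseteq\Omega_k(\mathcal A)\subseteq Q(\mathcal A)\cap\sigma_{\eta_k}(\mathcal A),\qquad \eta_k=\frac{24(m-1)^{3/2}}{\sqrt k}\,\nu. \tag{1.2}$$
No symmetry or sign condition is needed, and the factor in front of $\nu$ depends neither on the dimension nor on the diagonal. By contrast, $Q(\mathcal A)$ can have backward error of order $\sqrt n\,\nu$. The sets of [22, 23] and the minimal Geršgorin set [11] can all have backward error at least $(\frac14-o(1))\nu$ on one and the same tensor.

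For fixed $m$ and rational data, backward error $\varepsilon\nu$ is reached in time $2^{O(1/\varepsilon^2)}$ times a polynomial. We show that this exponent is optimal under the gap exponential time hypothesis (Gap-ETH). To our knowledge, no such approximation scheme for the whole Pareto spectrum was known, even for matrices.

The method builds on known ideas. Enumerating a net in a low-dimensional subspace is used for additive approximation of optimization problems in [1, 3, 8, 9]; see [4] for recent work on tensors of bounded Frobenius norm. Independent randomized rounding goes back to [16]. Deligkas *et al.* [5] approximate polynomial systems, including tensor eigenvalue equations, by sampling, at a cost that depends on the size of the coefficients. In (1.1), however, the terms $(\lambda-a_{i\cdots i})x_i^{m-1}$ need not be small or of low rank, and the complementarity condition is not convex. We keep both exactly, one coordinate at a time, and use a minimax argument to recover an eigenvector of a nearby tensor.

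Section 2 collects the tools. Section 3 proves the inclusion theorem, compares it with earlier sets and determines its cost. Section 4 treats strict copositivity.

## 2 Preliminary

Throughout, $c=m-1$ and $d_i=a_{i\cdots i}$. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $[a]_\pm=\max\{0,\pm a\}$.

Let $\mathcal G$ be obtained from $\mathcal A$ by setting the diagonal to zero and averaging over the permutations of the last $c$ indices. Then
$$(\mathcal Ax^c)_i=d_ix_i^c+(\mathcal Gx^c)_i .$$
From now on we put $\nu=\nu(\mathcal A)=\|\mathcal G\|_F$. This is at most the norm used in Section 1, with equality for symmetric tensors. If $\nu=0$, then $\sigma(\mathcal A)=\{d_1,\dots,d_n\}$, and we take this set as $\Omega_k(\mathcal A)$. So we assume $\nu>0$.

Define positive semidefinite matrices $H=(h_{jl})$, $W$ and $L$ by
$$h_{jl}=\sum_{i_1,\dots,i_c\in N}g_{i_1\cdots i_cj}\,g_{i_1\cdots i_cl},\qquad W=H+\operatorname{diag}(h_{11},\dots,h_{nn}),\qquad L=W^{1/2}.$$
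Put $\|z\|_H=(z^\top Hz)^{1/2}$. Then $\operatorname{tr}W=2\nu^2$ and
$$\|Lz\|^2=\|z\|_H^2+\sum_ih_{ii}z_i^2. \tag{2.1}$$

For $t\ge0$ and $w\in\mathbb R$, set
$$\varphi(t,w)=\begin{cases}|w|,&t>0,\\ [w]_-,&t=0.\end{cases}$$
This function is lower semicontinuous and is 1-Lipschitz in $w$. For $x\ge0$, define the residual
$$R_\lambda(x)=\Big(\sum_i\varphi\big(x_i,\lambda x_i^c-(\mathcal Ax^c)_i\big)^2\Big)^{1/2},$$
which is homogeneous of degree $c$. Let
$$\beta(\lambda)=\min\{R_\lambda(x):x\ge0,\ \|x\|=1\}.$$

**Lemma 2.1.** *The function $\beta$ is 1-Lipschitz, and $\lambda\in\sigma_\eta(\mathcal A)$ if and only if $\beta(\lambda)\le\eta$. In that case there is a unit vector $x\ge0$ with*
$$\Big|\lambda\sum_ix_i^m-\mathcal Ax^m\Big|\le\eta,\qquad \sum_ix_i^m\ge n^{-(m-2)/2}. \tag{2.2}$$

*Proof.* The Lipschitz bound follows from $\|x^{[c]}\|\le1$ for unit vectors $x$.

Suppose that $(\lambda,x)$ is a Pareto H-eigenpair of $\mathcal A+\mathcal E$ with $\|x\|=1$. Then $R_\lambda(x)\le\|\mathcal Ex^c\|\le\|\mathcal E\|_F$. Moreover $\lambda\sum_i x_i^m-\mathcal Ax^m=\mathcal Ex^m$, which together with the power mean inequality gives (2.2).

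Conversely, let $x\ge0$ be a unit vector and $w=\lambda x^{[c]}-\mathcal Ax^c$. Put $y_i=w_i$ if $x_i>0$, and $y_i=\min\{w_i,0\}$ otherwise. The tensor $\mathcal E=y\otimes x^{\otimes c}$ satisfies $\|\mathcal E\|_F=R_\lambda(x)$ and $\mathcal Ex^c=y$. Hence $(\lambda,x)$ solves (1.1) for $\mathcal A+\mathcal E$. □

**Lemma 2.2.** *For $x\in\mathbb R^n$ and $u\in\mathbb B$,*
$$\|\mathcal Gx^c-\mathcal Gu^c\|\le c\,\max\{1,\|x\|\}^{c-1}\|x-u\|_H .$$

*Proof.* Contracting the last index of $\mathcal G$ with $x-u$ gives a tensor of Frobenius norm $\|x-u\|_H$. By symmetry in the last $c$ indices, $\mathcal Gx^c-\mathcal Gu^c$ is a telescoping sum of $c$ contractions of this tensor. Each contraction is with $c-1$ vectors chosen from $\{x,u\}$. Apply the Cauchy–Schwarz inequality to each term. □

**Definition 2.3.** Let $\delta>0$. A finite set $\mathcal N\subset\mathbb B$ is a *$\delta$-net for $\mathcal A$* if for every $z\in\mathbb B$ there is $u\in\mathcal N$ with $\|L(z-u)\|\le\delta$.

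The next volumetric estimate is standard. We include an explicit construction.

**Lemma 2.4.** *For each integer $k\ge1$, there is a $(2\nu/\sqrt k)$-net $\mathcal N_k$ for $\mathcal A$ with at most $6^k$ points.*

*Proof.* Write $W=\sum_j\tau_j^2w_jw_j^\top$ with orthonormal $w_j$ and $\tau_1\ge\dots\ge\tau_n\ge0$. Let $r=\min\{k,\operatorname{rank}W\}$ and $\omega=\sqrt2\,\nu/k$. For $p\in\mathbb Z^r$ with $\sum_j|p_j|\le k$, put
$$u_p=\sum_{j\le r}\frac{\omega p_j}{\tau_j}w_j .$$
Let $\mathcal N_k$ consist of the points $u_p/\max\{1,\|u_p\|\}$. Their number is at most $2^k\sum_{p\in\mathbb Z^r}2^{-\sum_j|p_j|}=2^k3^r\le6^k$.

Given $z\in\mathbb B$, obtain $p_j$ by rounding $\tau_jw_j^\top z/\omega$ towards zero. Then $\|u_p\|\le1$, and the Cauchy–Schwarz inequality gives $\sum_j|p_j|\le\sqrt2\,\nu/\omega=k$. Since $\tau_j^2\le2\nu^2/k$ for all $j>r$,
$$\|L(z-u_p)\|^2\le r\omega^2+2\nu^2/k\le4\nu^2/k.\qquad\square$$

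Finally we recall the theorem to be improved. For $i\ne j$, let $r_i^j$ be the larger of the two sums $\sum[a_{ii_2\cdots i_m}]_\pm$, taken over $(i_2,\dots,i_m)\ne(i,\dots,i),(j,\dots,j)$. Define $\bar r_i^j$ in the same way, summing over the tuples other than $(i,\dots,i)$ in which $j$ does not occur.

**Lemma 2.5** (Theorem 3.1 of [22]). *For every $\mathcal A\in\mathbb R^{[m,n]}$,*
$$\sigma(\mathcal A)\subseteq Q(\mathcal A)=\bigcup_{i\in N}\bigcap_{j\ne i}(U_{i,j}\cup V_{i,j}),$$
*where $V_{i,j}=\{z\in\mathbb R:|z-d_i|\le\bar r_i^j\}$ and*
$$U_{i,j}=\big\{z\in\mathbb R:|(z-d_i)(z-d_j)-a_{ij\cdots j}a_{ji\cdots i}|\le|z-d_j|\,r_i^j+|a_{ij\cdots j}|\,r_j^i\big\}.$$

## 3 Pareto H-Eigenvalue Inclusion Intervals

The set $Q(\mathcal A)$ is built from tests indexed by pairs of rows. Our tests are indexed by pairs of points of a net, and each requires only $n$ minimizations in one variable.

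Let $\mathcal N$ be a $\delta$-net for $\mathcal A$, and let $\mathcal S=\{s\in\mathbb Z:|s|\le12c+1\}$. For $u,v\in\mathcal N$ and $s\in\mathcal S$, put
$$\rho_i(t)=\varphi\big(t,(\lambda-d_i)t^c-(\mathcal Gu^c)_i\big)$$
and
$$\theta_{u,v,s}(\lambda)=\sum_{i\in N}\min_{0\le t\le1}\left\{\frac{\rho_i(t)^2}{c^2\delta^2}+\frac{h_{ii}(t-u_i)^2}{\delta^2}+\frac{(Lv)_i(t-u_i)}{\delta}+st^2\right\}-s. \tag{3.1}$$
The minima are attained by lower semicontinuity.

**Theorem 3.1.** *Let $\mathcal A\in\mathbb R^{[m,n]}$, let $\mathcal N$ be a $\delta$-net for $\mathcal A$, and define*
$$\Omega(\mathcal A)=Q(\mathcal A)\cap\bigcup_{u\in\mathcal N}\ \bigcap_{v\in\mathcal N,\ s\in\mathcal S}\{\lambda\in\mathbb R:\theta_{u,v,s}(\lambda)\le2\}.$$
*Then $\Omega(\mathcal A)$ is a finite union of compact intervals, possibly degenerate, and*
$$\sigma(\mathcal A)\subseteq\Omega(\mathcal A)\subseteq Q(\mathcal A)\cap\sigma_\eta(\mathcal A),\qquad \eta=12(m-1)^{3/2}\delta .$$

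*Proof.* Put $\Theta(\lambda)=\min_u\max_{v,s}\theta_{u,v,s}(\lambda)$. We prove that, for every real $\lambda$,
$$\Theta(\lambda)\le1+\Big(1+\frac{\beta(\lambda)}{c\delta}\Big)^2, \tag{3.2}$$
$$\Theta(\lambda)\le3\quad\Longrightarrow\quad\beta(\lambda)\le12c^{3/2}\delta. \tag{3.3}$$
By Lemmas 2.1 and 2.5, these two statements give the inclusions. The set $\Omega(\mathcal A)$ is closed and bounded, and it is semialgebraic by the Tarski–Seidenberg theorem. It is therefore a finite union of compact intervals.

For fixed $\lambda$ and $u$, and for $x\in[0,1]^n$, write $\rho(x)=(\rho_i(x_i))_{i\in N}$ and
$$T(x)=\frac{\|\rho(x)\|^2}{c^2\delta^2}+\frac1{\delta^2}\sum_ih_{ii}(x_i-u_i)^2,$$
$$F(x;z,s)=T(x)+\delta^{-1}z^\top L(x-u)+s(\|x\|^2-1).$$
Then $\theta_{u,v,s}(\lambda)=\min_{x\in[0,1]^n}F(x;v,s)$. By Lemma 2.2 and the Lipschitz property of $\varphi$,
$$\big|R_\lambda(x)-\|\rho(x)\|\big|\le c\max\{1,\|x\|\}^{c-1}\|x-u\|_H. \tag{3.4}$$
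We divide the argument into four steps.

**Step I: proof of (3.2).** Take a unit vector $x\ge0$ with $R_\lambda(x)=\beta(\lambda)$, and take $u\in\mathcal N$ with $\|L(x-u)\|\le\delta$. Put $\xi=\beta(\lambda)/(c\delta)$. By (3.4) and (2.1),
$$T(x)\le\Big(\xi+\frac{\|x-u\|_H}\delta\Big)^2+\frac1{\delta^2}\sum_ih_{ii}(x_i-u_i)^2\le\xi^2+2\xi+1.$$
For every $v\in\mathcal N$ and $s\in\mathcal S$, the second term of $F(x;v,s)$ is at most $1$ and the third is zero. This proves (3.2).

**Step II: one random vector passes all the tests.** Suppose $\Theta(\lambda)\le3$, and fix $u$ attaining the minimum. For each pair $(v,s)\in\mathcal N\times\mathcal S$, choose $x\in[0,1]^n$ with $F(x;v,s)\le3$. Let $\mathcal X$ be the finite set of chosen vectors.

Let $z\in\mathbb B$ and $s'\in[-12c,12c]$ be arbitrary. Choose $v\in\mathcal N$ with $\|L(z-v)\|\le\delta$. Put $s=\lceil s'+\frac12\rceil\in\mathcal S$ and $a=s-s'\in[\frac12,\frac32)$. The vector $x\in\mathcal X$ chosen for $(v,s)$ satisfies
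$$\begin{aligned}F(x;z,s')&=F(x;v,s)+\delta^{-1}\big(L(z-v)\big)^\top(x-u)-a(\|x\|^2-1)\\&\le3+(\|x\|+1)-a\|x\|^2+a\ \le\ 4+a+\frac1{4a}\ <\ 6.\end{aligned}$$
The function $F$ is affine in $(z,s')$, which ranges over a compact convex set. By the minimax theorem, there is a random vector $X$ with values in $\mathcal X$ such that $\mathbb E F(X;z,s')\le6$ for all these $(z,s')$. Maximizing over $(z,s')$ gives
$$\mathbb E\,T(X)+\delta^{-1}\|L(\mathbb EX-u)\|+12c\,\big|\mathbb E\|X\|^2-1\big|\le6. \tag{3.5}$$

**Step III: making the coordinates independent.** The left side of (3.5) depends only on the distributions of the individual coordinates $X_i$. We may therefore replace $X$ by a random vector in $[0,1]^n$ with independent coordinates and the same marginal distributions. Independence and (2.1) give
$$\begin{aligned}\mathbb E\|X-u\|_H^2&=\|\mathbb EX-u\|_H^2+\sum_ih_{ii}\operatorname{Var}X_i\\&\le\|L(\mathbb EX-u)\|^2+\sum_ih_{ii}\,\mathbb E(X_i-u_i)^2 .\end{aligned}$$
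Put $J(x)=\|\rho(x)\|^2+c^2\|x-u\|_H^2$ and $b=\delta^{-1}\|L(\mathbb EX-u)\|$. By (3.5), we have $0\le b\le6$ and $\mathbb E\,T(X)\le6-b$. Hence
$$\mathbb EJ(X)\le c^2\delta^2\big(\mathbb E\,T(X)+b^2\big)\le36c^2\delta^2,\qquad \mathbb E\|X\|^2\ge1-\frac1{2c}. \tag{3.6}$$

**Step IV: proof of (3.3).** For every $x\in[0,1]^n$, homogeneity of $R_\lambda$ and (3.4) give
$$\beta(\lambda)^2\|x\|^{2c}\le R_\lambda(x)^2\le2\max\{1,\|x\|\}^{2c-2}J(x).$$
With $q=\|x\|^2$, this says that $J(x)\ge\frac12\beta(\lambda)^2\min\{q,q^c\}$. Clearly $q\ge q-1+1/c$. Bernoulli's inequality gives $q^c\ge q^c/c\ge q-1+1/c$. Thus
$$J(x)\ge\tfrac12\beta(\lambda)^2\big(\|x\|^2-1+1/c\big).$$
Taking expectations and using (3.6), we obtain $\beta(\lambda)^2/(4c)\le36c^2\delta^2$. This is (3.3). □

The factor $Q(\mathcal A)$ is not used in the proof of the error bound. Thus $\Omega(\mathcal A)$ may also be intersected with any other inclusion set. We now insert the nets of Lemma 2.4 and bound the cost.

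**Theorem 3.2.** *Let $\mathcal A\in\mathbb R^{[m,n]}$, and let $\Omega_k(\mathcal A)$ be the set of Theorem 3.1 for $\mathcal N=\mathcal N_k$ and $\delta=2\nu/\sqrt k$.*

*(i) The inclusions (1.2) hold, and $\Omega_k(\mathcal A)\to\sigma(\mathcal A)$ in the Hausdorff metric as $k\to\infty$.*

*(ii) Fix $m$. Given a rational tensor $\mathcal A$ and a rational $\varepsilon\in(0,1]$, one can compute a finite union of intervals $\widetilde\Omega$ with*
$$\sigma(\mathcal A)\subseteq\widetilde\Omega\subseteq Q(\mathcal A)\cap\sigma_{\varepsilon\nu}(\mathcal A)$$
*in deterministic time $2^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

*Proof.* (i) The inclusions follow from Theorem 3.1. Any sequence $\lambda_k\in\Omega_k(\mathcal A)$ lies in the compact set $Q(\mathcal A)$ and satisfies $\beta(\lambda_k)\to0$. By Lemma 2.1, all its limit points belong to $\sigma(\mathcal A)$. This gives the convergence.

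(ii) Take $k=\lceil625c^3/\varepsilon^2\rceil$ and $\delta=2\nu/\sqrt k$. Choose a rational $\zeta\in[c\delta/10,c\delta/5]$. The equation in (1.1) at a largest coordinate of $x$ shows that
$$\sigma(\mathcal A)\subseteq\bigcup_{i\in N}[d_i-n^{c/2}\nu,\ d_i+n^{c/2}\nu].$$
Choose $O(n^{1+c/2}\sqrt k)$ rational grid points so that each point of this union is within $\zeta$ of one of them. At each grid point $\mu$, evaluate $\Theta(\mu)$ with error at most $1/4$. Accept $\mu$ if the computed value is at most $11/4$. Let $\widetilde\Omega$ be the intersection of $Q(\mathcal A)$ with the union of the intervals $[\mu-\zeta,\mu+\zeta]$ over accepted $\mu$.

If $\lambda\in\sigma(\mathcal A)$ and $|\mu-\lambda|\le\zeta$, then $\beta(\mu)\le c\delta/5$. By (3.2), $\Theta(\mu)\le2.44$, so $\mu$ is accepted. Conversely, an accepted $\mu$ has $\Theta(\mu)\le3$. By (3.3) and Lemma 2.1, every point of its interval satisfies
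$$\beta\le12c^{3/2}\delta+\zeta\le25c^{3/2}\nu/\sqrt k\le\varepsilon\nu .$$

One evaluation of $\Theta$ involves at most $36^k(24c+3)n$ of the minima in (3.1). Each is the smaller of the value at $t=0$ and the minimum over $[0,1]$ of a polynomial of degree at most $2c$. The nonzero eigenvalues of the rational matrix $W$, and the gaps between its distinct eigenvalues, are at least $2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input length and $k$. Hence $L$ and each point of $\mathcal N_k$ can be computed to polynomially many bits in polynomial time (see [15]). All coefficients in (3.1) have size at most $2^{\mathrm{poly}}$, so this precision suffices. Finally, the endpoints of $Q(\mathcal A)$ are found by solving polynomially many equations of degree at most two. □

The next two examples show that the earlier sets have no guarantee of this kind. In both, $m$ is fixed and $n\to\infty$.

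**Example 3.3.** Let all off-diagonal entries $a_{1i_2\cdots i_m}$ equal $1$, and let all other entries be zero. Then $\nu\le n^{c/2}$. The number $\mu=(n-1)^c-1$ belongs to $V_{1,j}$ for all $j\ne1$, so $\mu\in Q(\mathcal A)$. By (2.2),
$$\beta(\mu)\ge\mu n^{-(m-2)/2}-\nu\ge(1-o(1))\sqrt n\,\nu .$$
Thus the relative backward error of $Q(\mathcal A)$ is unbounded.

**Example 3.4.** Let $n=4^r$. Identify $N$ with $\mathbb F_2^r\times\mathbb F_2^r$, and put $\chi(p,q)=(-1)^{p\cdot q}$. Then $\sum_z\chi(z)=\sqrt n$, and $\sum_z\chi(z+j)\chi(z+l)=0$ for $j\ne l$. Let $\mathcal A$ have zero diagonal and off-diagonal entries $\chi(i_1+\dots+i_m)$. We have $\nu^2=n^m-n$.

Before the diagonal is removed, the $n^c\times n$ unfolding of this tensor has orthogonal columns of length $n^{c/2}$. Removing the diagonal changes it by a matrix of spectral norm $1$. So for unit vectors $x$,
$$|\mathcal Ax^m|\le\|x\|_H\le n^{c/2}+1 .$$
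By (2.1), the single point $0$ is a $3n^{c/2}$-net. For this net, Theorem 3.1 and (2.2) give
$$\Omega(\mathcal A)\subseteq\big[-38c^{3/2}n^{m-3/2},\ 38c^{3/2}n^{m-3/2}\big].$$

Now put $\mu=n^{m-1}/4$. Each row of $\mathcal A$ has at least $n^c/2-1$ positive entries, and at most $cn^{c-1}$ of them involve a given index $j$ in the last $c$ positions. For large $n$, it follows that $[-\mu,\mu]\subseteq Q(\mathcal A)$.

Scaling down the rows of $[\mathcal A]_+$ gives a tensor $0\le\mathcal B\le[\mathcal A]_+$ with all row sums equal to $\mu$. The all-ones vector is an eigenvector of $\mathcal B$ for $\mu$. Hence $\mu$ lies in every inclusion set for $\mathcal A$ that, for a fixed diagonal, can only grow when the off-diagonal parts $[a_{i_1\cdots i_m}]_\pm$ grow. By their defining inequalities, this covers, for every $S$, the sets of [22, Theorem 3.2] and [23, Theorem 4.5], as well as the minimal Geršgorin set [11].

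All these sets, and $Q(\mathcal A)$, therefore extend further than $\Omega(\mathcal A)$ by a factor of order at least $\sqrt n$. Moreover, (2.2) gives $\beta(\mu)\ge(\frac14-o(1))\nu$.

We now turn to lower bounds. Say that a 3-CNF formula with $K$ clauses is *$\gamma$-unsatisfiable* if every assignment falsifies at least $\gamma K$ clauses. The PCP theorem [2] gives $\gamma>0$ for which distinguishing satisfiable from $\gamma$-unsatisfiable formulas is NP-hard. Gap-ETH [6, 13] asserts that, for some $\gamma,\kappa>0$, this cannot be done in time $O(2^{\kappa K})$. Write $\|\mathcal A\|_\infty=\max_i\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$.

**Theorem 3.5.** *Fix $m\ge2$. Consider the problem of distinguishing $0\in\sigma(\mathcal A)$ from $0\notin\sigma_{\varepsilon\nu}(\mathcal A)$, given a symmetric rational tensor $\mathcal A$ of order $m$ and a rational $\varepsilon\in(0,1]$.*

*(i) Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time polynomial in the input length and $1/\varepsilon$.*

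*(ii) Under Gap-ETH, there is $\kappa_m>0$ such that it cannot be solved in time $2^{\kappa_m/\varepsilon^2}$ times a polynomial in the input length.*

*(iii) There is $\varepsilon_m>0$ for which the following is NP-hard for general rational tensors of order $m$: distinguish $0\in\sigma(\mathcal A)$ from the case that $0\notin\sigma(\mathcal A+\mathcal E)$ whenever $\|\mathcal E\|_\infty\le\varepsilon_m\|\mathcal A\|_\infty$.*

*Proof.* As in classical hardness proofs for copositivity [14], we encode solutions as zeros of a form that is nonnegative on the orthant. Put
$$\psi(t,y_0)=t^m-(m-1)t^2y_0^{m-2}+(m-2)ty_0^{m-1}.$$
By the arithmetic–geometric mean inequality, $\psi\ge0$ on $\mathbb R^2_+$. It vanishes at $t=0$ and at $t=y_0$. For $\xi=(p_j,q_j,r_j)_{j=1}^3\in\mathbb R^9$, let
$$P(y_0,\xi)=y_0^{m-2}\Big[(p_1+p_2+p_3-y_0)^2+\sum_{j=1}^3\big((q_j+r_j-y_0)^2+p_jr_j\big)\Big]+\sum_{l=1}^9\psi(\xi_l,y_0).$$

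Take a formula with $K$ clauses of three literals each, repetitions being allowed. Introduce a variable $y_0$, a variable $y_\ell$ for both literals $\ell$ of each Boolean variable that occurs, and variables $y_{C,1},y_{C,2},y_{C,3}$ for each clause $C$. There are $n\le9K+1$ variables. For $C=\ell_1\vee\ell_2\vee\ell_3$, let $\xi^C=(y_{C,j},y_{\ell_j},y_{\bar\ell_j})_{j=1}^3$, and define
$$f(y)=\frac1K\sum_CP(y_0,\xi^C).$$
Then $f\ge0$ on $\mathbb R^n_+$.

Let $o_i$ be the total number of argument positions of $P$ occupied by $y_i$ in this sum. Thus $o_0=K$ and $\sum_io_i=10K$. Choose integer powers $w_i$ of $2$ with $o_i/K\le w_i^2<4o_i/K$, and put $x_i=w_iy_i$. In particular $x_0=y_0$. Let $\mathcal A$ be the symmetric tensor with $\mathcal Ax^m=-f(y)$. It can be constructed in polynomial time.

We first bound $\nu$. Apart from pure powers $y_i^m$, the form $f$ equals $K^{-1}y_0^{m-2}y^\top My$, where $M$ is symmetric and $\sum_j|M_{ij}|\le C_mo_i$ for a constant $C_m$. By symmetry, $|M_{ij}|\le C_mo_j$. Since symmetrization does not increase the Frobenius norm,
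$$\nu^2\le\sum_{i,j}\frac{M_{ij}^2}{K^2w_i^2w_j^2}\le\sum_{i,j}\frac{M_{ij}^2}{o_io_j}\le C_m^2n\le10C_m^2K. \tag{3.7}$$

**Case I: the formula is satisfiable.** Set $y_0=1$, and give each $y_\ell$ the truth value of $\ell$. In each clause, set $y_{C,j}=1$ for one true literal, and set the other two variables to zero. Then $f(y)=0$, so $y$ minimizes $f$ on the orthant. Hence $0\le y\perp\nabla f(y)\ge0$, which gives $0\in\sigma(\mathcal A)$.

**Case II: the formula is $\gamma$-unsatisfiable, with $0<\gamma\le1$.** We claim that
$$f(y)\ge\gamma y_0^m/5\qquad(y\ge0). \tag{3.8}$$
By homogeneity, assume $y_0=1$. For each Boolean variable, declare true a literal with the larger value of $y_\ell$. In a falsified clause we then have $r_j\ge q_j$ for all $j$. If some $q_j+r_j\le\frac12$, then $P\ge\frac14$. Otherwise all $r_j\ge\frac14$, and with $p=p_1+p_2+p_3$,
$$P\ge(p-1)^2+p/4\ge15/64>1/5 .$$
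This proves (3.8).

The form $P+y_0^m$ is positive on $\mathbb R_+^{10}\setminus\{0\}$. Indeed, at $y_0=0$ it equals $\sum_l\xi_l^m$ if $m\ge3$, and it is at least $\|\xi\|^2$ if $m=2$. By compactness, there is $b_m>0$ such that
$$P+y_0^m\ge b_m(y_0^2+4\|\xi\|^2)^{m/2}\qquad\text{on }\mathbb R^{10}_+ .$$
We also have $\|x\|^2\le K^{-1}\sum_C(y_0^2+4\|\xi^C\|^2)$. Jensen's inequality and (3.8) now give
$$b_m\|x\|^m\le f(y)+y_0^m\le6f(y)/\gamma .$$
By (2.2), it follows that $\beta(0)\ge b_m\gamma/6$.

In view of (3.7), the two cases are distinguished at an accuracy $\varepsilon$ of order $\gamma/\sqrt K$, with constants depending only on $m$. Taking $\gamma=1/K$ proves (i). Taking $\gamma$ from Gap-ETH makes $1/\varepsilon^2=O(K)$ and proves (ii).

For (iii), take $\gamma$ from the PCP theorem, and define $\mathcal A'$ by
$$(\mathcal A'y^c)_i=-\frac K{mo_i}\,\partial_if(y).$$
Each component is an average of partial derivatives of $-P/m$. So $\mathcal A'$ can be chosen with $\|\mathcal A'\|_\infty$ bounded in terms of $m$. In Case I we again have $0\in\sigma(\mathcal A')$.

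In Case II, suppose that $0\in\sigma(\mathcal A'+\mathcal E)$ with $\eta=\|\mathcal E\|_\infty<4^{-m}\gamma/50$. Scale the eigenvector $y$ so that $\max_iy_i=1$. Whenever $y_i>0$,
$$\frac K{mo_i}\,\partial_if(y)=(\mathcal Ey^c)_i\le\eta. \tag{3.9}$$
Euler's identity gives $f(y)\le10\eta$, and then (3.8) gives $y_0<\frac14$. Hence $y_i=1$ for some $i\ne0$.

Consider any argument position occupied by this variable. The derivative of the square bracket in $P$ with respect to that position is at least $2(1-y_0)$. The derivative of $\psi$ is at least $m-2(m-1)y_0$ if $m\ge3$, and is zero if $m=2$. In both cases the derivative of $P$ is at least $m(1-2y_0)>m/2$. Now (3.9) gives $\eta>\frac12$, a contradiction. Since $\|\mathcal A'\|_\infty$ is bounded, (iii) follows. □

A set as in Theorem 3.2(ii) solves the problem of Theorem 3.5. So under Gap-ETH, no other method achieves the same guarantee with an exponent $o(1/\varepsilon^2)$. Part (iii) shows that, unless $\mathrm P=\mathrm{NP}$, the Frobenius norm in Theorem 3.2(ii) cannot be replaced by the row-sum norm.

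## 4 Checking the Strict Copositivity of Tensors

A tensor $\mathcal A$ is *strictly copositive* if $\mathcal Ax^m>0$ for all nonzero $x\ge0$. It is then *strictly semi-positive*: every such $x$ has an index $i$ with $x_i>0$ and $(\mathcal Ax^{m-1})_i>0$. We use the following variational fact from [20], written in the sign convention of (1.1).

**Lemma 4.1.** *If $\mathcal B$ is symmetric, then*
$$\max\sigma(\mathcal B)=\max\Big\{\mathcal Bx^m:x\ge0,\ \sum_ix_i^m=1\Big\}.$$

*Proof.* Every Pareto H-eigenvalue is the value of $\mathcal Bx^m$ at a feasible point. The Karush–Kuhn–Tucker conditions at a maximizer are exactly (1.1). □

**Theorem 4.2.** *Let $\mathcal A\in\mathbb R^{[m,n]}$, and let $\mathcal B$ be the symmetric tensor with $\mathcal Bx^m=-\mathcal Ax^m$. Put $\eta_k=24(m-1)^{3/2}\nu(\mathcal B)/\sqrt k$.*

*(i) $0\le\max\Omega_k(\mathcal B)-\max\sigma(\mathcal B)\le n^{(m-2)/2}\eta_k$.*

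*(ii) If $\max\Omega_k(\mathcal B)<0$, then $\mathcal A$ is strictly copositive and strictly semi-positive.*

*(iii) If $\mathcal Ax^m>\eta_k$ for all unit vectors $x\ge0$, then $\max\Omega_k(\mathcal B)<0$.*

*In particular, $\mathcal A$ is strictly copositive if and only if $\max\Omega_k(\mathcal B)<0$ for some $k$.*

*Proof.* Let $\lambda=\max\Omega_k(\mathcal B)$. By Theorem 3.2, $\lambda\ge\max\sigma(\mathcal B)$, and Lemma 4.1 then gives (ii). By (1.2) and (2.2), some unit vector $x\ge0$ satisfies
$$\lambda\sum_ix_i^m\le\mathcal Bx^m+\eta_k=-\mathcal Ax^m+\eta_k .$$
This proves (iii). Dividing by $\sum_ix_i^m\ge n^{-(m-2)/2}$ and applying Lemma 4.1 proves (i). The last assertion follows from compactness and $\eta_k\to0$. □

**Remark 4.3.** The criteria in [22, Theorems 4.2 and 4.3] discard the positive off-diagonal entries and are sufficient conditions only. Theorem 4.2 above uses all entries and becomes necessary as $k$ grows. Additive estimates of a single extreme value, as in (i), are in the spirit of [3, 8, 9]. Theorem 3.1 controls every point of the inclusion set, including for nonsymmetric tensors, where no formula like Lemma 4.1 is available.

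## 5 Conclusion

We refined the inclusion set of [22] to a family of sets whose points are all Pareto H-eigenvalues of nearby tensors. For fixed order, relative Frobenius backward error $\varepsilon$ is attained in time $2^{O(1/\varepsilon^2)}$ times a polynomial, and this exponent is optimal under Gap-ETH.

The guarantee is a backward error bound. We obtained a quantitative forward bound only for the largest Pareto H-eigenvalue of a symmetric tensor. The worst-case constants are large, so direct use of the tests is realistic only when a small net exists, as in Example 3.4. It would be of interest to reduce these constants and to find the optimal dependence on $m$.

## References

[1] N. Alon, T. Lee, A. Shraibman and S. Vempala, The approximate rank of a matrix and its algorithmic applications, in: *Proc. STOC*, 2013.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM* 45 (1998) 501–555.

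[3] M. Asteris, D. Papailiopoulos and A. Dimakis, Nonnegative sparse PCA with provable guarantees, in: *Proc. ICML*, 2014.

[4] M. Bernasconi and G. Malavolta, Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability, arXiv:2610.03637.

[5] A. Deligkas, J. Fearnley, T. Melissourgos and P.G. Spirakis, Approximating the existential theory of the reals, arXiv:1810.01393.

[6] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[7] J. Fan, J. Nie and A. Zhou, Tensor eigenvalue complementarity problems, *Math. Program.* 170 (2018) 507–539.

[8] W. Fernandez de la Vega, M. Karpinski, R. Kannan and S. Vempala, Tensor decomposition and approximation schemes for constraint satisfaction problems, in: *Proc. STOC*, 2005.

[9] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19 (1999) 175–220.

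[10] J. He, Y. Liu and X. Shen, Localization sets for Pareto eigenvalues with applications, *Appl. Math. Lett.* (2023).

[11] C. Li and Y. Li, Minimal Geršgorin tensor eigenvalue inclusion set and its numerical approximation, arXiv:1506.01471.

[12] C. Ling, H. He and L. Qi, On the cone eigenvalue complementarity problem for higher-order tensors, *Comput. Optim. Appl.* 63 (2016) 143–168.

[13] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: *Proc. ICALP*, 2017.

[14] K.G. Murty and S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.* 39 (1987) 117–129.

[15] V.Y. Pan and Z.Q. Chen, The complexity of the matrix eigenproblem, in: *Proc. STOC*, 1999.

[16] P. Raghavan and C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, *Combinatorica* 7 (1987) 365–374.

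[17] A. Sasaki, S. Demassey and V. Sessa, Localization of complementarity eigenvalues, arXiv:2601.15789.

[18] A. Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, *Linear Algebra Appl.* 292 (1999) 1–14.

[19] L. Shao, X. Zhang and Y. Song, New Pareto Z-eigenvalue localization theorems for tensors with applications, arXiv:2610.00113.

[20] Y. Song and L. Qi, Eigenvalue analysis of constrained minimization problem for homogeneous polynomial, *J. Global Optim.* 64 (2016) 563–575.

[21] L.N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

[22] G. Wang, C. Wang and Q. Hou, Pareto H-eigenvalue inclusion intervals for tensor eigenvalue complementarity problems, *Pac. J. Optim.* 19 (2023) 489–505.

[23] Y. Xu and Z. Huang, Pareto eigenvalue inclusion intervals for tensors, *J. Ind. Manag. Optim.* 19 (2023) 2123–2139.
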